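# The Largest Constant Step for Mixing Fresh and Stale Gradients on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the asynchronous proactive data-parallel (APDP) model, workers keep computing while the new parameter is in transit. Each update therefore mixes gradients from two versions of the model. We ask how large a step such a mixture can sustain. We consider exact gradients and constant weights. We call the weights *safe* if the iterates converge to a minimizer on every $L$-smooth convex loss that has one, from every initial history. Synchronous training is safe exactly for positive steps below $2/L$. We prove that APDP can be safe beyond $2/L$ if and only if its stale share lies strictly between $0$ and $1/2$, and that its best threshold is exactly $3/L$. With gradients up to $\tau$ versions old, we give nonnegative weights that are safe at every positive step below $(\tau+2)/L$. We prove that this is optimal among all real weights when $\tau\le2$ and when $\tau$ is sufficiently large. For the finitely many remaining $\tau$, we give an explicit upper bound and leave equality open.

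## KEYWORDS

asynchronous training, stale gradients, step size, convex optimization, Fejér kernel, Wiener–Hopf factorization

## 1 INTRODUCTION

Large models are commonly trained by workers that send gradients to a parameter server [2]. Under synchronous training, the workers sit idle until the server returns the new parameter. Asynchronous training uses this time, at the price of computing some gradients on an old parameter.

Zhao, Zhou and Gao [1] proposed a tightly controlled form of asynchrony. In their APDP model, the server decides when to pull updates. After a pull, each worker continues on its current parameter until the next one arrives. A batch thus consists of a part that is one version old and a part that is fresh. The latency fixes the size of the stale part, and the pulling time fixes the size of the fresh part. Hence the server can choose the mixture.

The regret analysis in [1] treats the stale part as an error to be bounded. Standard analyses of delayed gradients take the same view and shrink the step as the delay grows [3, 4]. For quadratic losses, however, suitable weights on the current gradient and its $\tau$ predecessors extend the stability interval to $(2\tau+2)/L$ [6]. Convergence on quadratics does not imply convergence on other convex losses [10, 13], so this leaves open how much of the gain survives.

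In this paper, we ask for the largest constant step that a mixture of fresh and stale gradients can sustain on *all* smooth convex losses. Gradients are exact, the weights do not vary in time, and the initial history is arbitrary. We obtain three results.

- We show that APDP tolerates a larger step than synchronous training exactly when its stale share lies in $(0,1/2)$. Its best threshold is $3/L$, reached at the share $2/9$. Quadratics would suggest $4/L$.
- For every $\tau$, we give nonnegative weights that converge, with bounded total regret, at every positive step below $(\tau+2)/L$.
- We prove that no real weights are safe at $(\tau+2)/L$ or above, for $\tau\le2$ and for all sufficiently large $\tau$. So convex losses retain exactly half of the increase that staleness offers on quadratics, for these $\tau$. For every $\tau\ge1$, we also prove an explicit upper bound of the form $(1+o(1))\tau/L$.

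Section 2 defines the model. Section 3 proves convergence, and Section 4 determines the threshold of APDP. Section 5 treats arbitrary weights. Section 6 discusses earlier work, and Section 7 concludes.

## 2 GRADIENT DESCENT WITH MIXED VERSIONS

In this section, we first write APDP as a recursion with constant weights. We then attach a polynomial to the weights.

### 2.1 The Update

In Equation (11) of [1], APDP sums the gradients of a set $B$ of data points at $\theta^{t-1}$ and those of a set $C$ at $\theta^t$. It multiplies the sum by a learning rate $\eta$. We keep $\eta$, $|B|$ and $|C|$ constant and replace each sample gradient by the gradient of the mean loss $Q$. This gives the case $\tau=1$ of

$$\theta^{t+1}=\theta^t-\frac1L\sum_{k=0}^{\tau}h_k\nabla Q(\theta^{t-k}),\tag{1}$$

with $h_0=\eta L|C|$ and $h_1=\eta L|B|$. We call $h=\sum_kh_k$ the *step*. For APDP, the *stale share* is $h_1/h$. At a fixed learning rate, a bound on $h$ is also a bound on the number of data points between two pulls.

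Real weights $(h_0,\dots,h_\tau)$ are *safe* if (1) converges to a minimizer for every dimension $d$, every convex $Q:\mathbb R^d\to\mathbb R$ with an $L$-Lipschitz gradient and a minimizer, and all $\theta^{-\tau},\dots,\theta^0$. Let $H(\tau)$ be the supremum of $h$ over safe weights.

From now on $L=1$, $n=\tau+1$ and $g_t=\nabla Q(\theta^t)$. Multiplying the weights by $s\in(0,1]$ has the same effect as multiplying $Q$ by $s$. So safe weights remain safe when scaled down.

### 2.2 The Characteristic Polynomial

We define

$$N(w)=1-w+w\sum_{k=0}^\tau h_kw^k=\sum_{k=0}^nc_kw^k,\qquad \Phi(w)=\frac{N(w)}{1-w}.$$

Thus $c_0=1$, $c_1=h_0-1$, $c_k=h_{k-1}$ for $2\le k\le n$, and $N(1)=h$. We put $c_k=0$ for $k>n$. With $y_t=\theta^t-g_t$, recursion (1) becomes

$$y_t-y_{t-1}=-\sum_{k=0}^nc_kg_{t-k}\qquad(t\ge1).\tag{2}$$

**LEMMA 2.1.** *For safe weights, $N$ has no zero in $|w|\le1$. Moreover, $\Phi(w)\notin(-\infty,0]$ for $|w|\le1$, $w\ne1$.*

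*Proof.* Otherwise $(1-s)(1-w)+sN(w)=0$ for some $s\in(0,1]$ and $0<|w|\le1$. Then $\theta^t=w^{-t}\in\mathbb C\cong\mathbb R^2$ solves (1) for $Q(\theta)=s|\theta|^2/2$ and does not tend to zero. ∎

In particular, safe weights satisfy $h>0$ and $|c_n|<1$.

## 3 CONVERGENCE PROPERTY OF TRIANGULAR WEIGHTS

In this section, we prove a sufficient condition for safety and then choose weights that satisfy it. The condition is a Popov-type test, the simplest of the multiplier tests in [9, 10].

### 3.1 A Sufficient Condition

**LEMMA 3.1.** *If $\operatorname{Re}N>0$ on the unit circle, the weights are safe. If they are also nonnegative and $\theta^{-\tau}=\dots=\theta^0$, then for every minimizer $\theta^*$,*

$$\sum_{t=0}^\infty\big[Q(\theta^t)-Q(\theta^*)\big]\le\frac{\|\theta^0-\theta^*\|^2}{2h}+C\big[Q(\theta^0)-Q(\theta^*)\big],\tag{3}$$

*where $C$ depends only on the weights.*

*Proof.* Smooth convexity [15, Theorem 2.1.5] gives

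$$Q(\theta')\ge Q(\theta)+\langle\nabla Q(\theta),\theta'-\theta\rangle+\tfrac12\|\nabla Q(\theta')-\nabla Q(\theta)\|^2 .$$

Put $e_t=Q(\theta^t)-Q(\theta^*)-\|g_t\|^2/2$. The inequality implies $e_t\ge0$ and $e_{t-1}\ge e_t+\langle g_t,y_{t-1}-y_t\rangle$. By (2),

$$\sum_{t=1}^T\Big\langle g_t,\sum_kc_kg_{t-k}\Big\rangle\le e_0 .$$

Set $g_t=0$ for $t<-\tau$, and let $\Delta$ be the largest loss gap in the initial history. Extending the sum down to $t=-\tau$ changes it by $O(\Delta)$. By Parseval's identity, the extended sum is at least $\min_{|w|=1}\operatorname{Re}N(w)\cdot\sum_{t=-\tau}^T\|g_t\|^2$. Hence $\sum_t\|g_t\|^2=O(\Delta)$.

Now let $z_t=\theta^t-\sum_{i=1}^\tau(h_i+\dots+h_\tau)g_{t-i}$. Then $z_{t+1}=z_t-hg_t$, where $h=N(1)>0$. Convexity gives

$$\|z_{t+1}-\theta^*\|^2\le\|z_t-\theta^*\|^2-2h\big[Q(\theta^t)-Q(\theta^*)\big]+O\Big(\sum_{i=0}^\tau\|g_{t-i}\|^2\Big).\tag{4}$$

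The last term is summable and $z_t-\theta^t\to0$. So $\|\theta^t-\theta^*\|$ converges for every minimizer $\theta^*$. The sequence has a cluster point, which is a minimizer because $g_t\to0$. Therefore it converges to that point.

Under the additional assumptions, $z_0=\theta^0-\kappa g_0$ for a constant $\kappa\ge0$. Since $\langle g_0,\theta^0-\theta^*\rangle\ge0$, we have $\|z_0-\theta^*\|^2\le\|\theta^0-\theta^*\|^2+O(\Delta)$. Summing (4) proves (3). ∎

### 3.2 Choice of Weights

**THEOREM 3.2.** *For every $\tau\ge0$ and $0<s<1$, the weights*

$$h_k=s\Big(\mathbf 1_{k=0}+\frac{2(\tau+1-k)}{\tau+2}\Big),\qquad0\le k\le\tau,$$

*are safe and satisfy (3) when started from a single model. Their step is $s(\tau+2)$, so $H(\tau)\ge\tau+2$.*

*Proof.* By the formula for the Fejér kernel [7],

$$\operatorname{Re}N(e^{i\omega})=(1-s)(1-\cos\omega)+\frac{s}{n+1}\Big|\sum_{k=0}^ne^{ik\omega}\Big|^2>0 .$$

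Apply Lemma 3.1. ∎

## 4 THE THRESHOLD OF APDP

In this section, we construct a one-dimensional cycle and use it to settle $\tau\le2$. By scaling, it suffices to rule out safe weights whose step is exactly $\tau+2=n+1$.

### 4.1 A Cycle in One Dimension

**LEMMA 4.1.** *Weights with $h=n+1$ are unsafe if*

$$c_1+\dots+c_m\ge m\qquad(1\le m<n).\tag{5}$$

*Proof.* Take $Q(\theta)=\frac12\max(\theta,0)^2-\theta/(n+1)$, which is minimized at $1/(n+1)$. Recursion (1) reads

$$\theta^{t+1}=\theta^t+1-\sum_kh_k\max(\theta^{t-k},0).$$

Start from $\theta^{-\tau}=\dots=\theta^0=0$. Then $\theta^1=1$, and induction gives

$$\theta^{1+m}=m-(c_1+\dots+c_m)\le0\qquad(1\le m\le n).$$

Since $c_1+\dots+c_n=n$, we get $\theta^{n+1}=0$. The last $\tau+1$ iterates are again nonpositive, so the trajectory repeats with period $n+1$. ∎

### 4.2 Small Staleness

**THEOREM 4.2.** *For $\tau\le2$, no real weights with $h\ge\tau+2$ are safe, and $H(\tau)=\tau+2$. For APDP with a fixed stale share $\gamma\in[0,1]$, some step $h>2$ is safe if and only if $0<\gamma<1/2$. At $\gamma=2/9$, every step in $(0,3)$ is safe.*

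*Proof.* Suppose the weights are safe and $h=n+1$. We verify (5), which contradicts Lemma 4.1.

For $n=1$ there is nothing to check. For $n=2$, we have $c_1=2-c_2>1$. For $n=3$, we have $c_1+c_2=3-c_3>2$, so only $c_1$ remains. By Rouché's theorem,

$$N(w)-c_3w^3N(1/w)=(1-c_3^2)+(c_1-c_2c_3)w+(c_2-c_1c_3)w^2$$

has no zero in the closed unit disc. Hence $c_2-c_1c_3<1-c_3^2$. Substituting $c_2=3-c_1-c_3$ gives $(c_1-1)(1+c_3)>(1-c_3)^2$, so $c_1>1$.

For APDP with $h=2$,

$$\operatorname{Re}N(e^{i\omega})=(1-2\gamma)(1+\cos\omega)+4\gamma\cos^2\omega .$$

If $0<\gamma<1/2$, this is positive and stays positive when $h$ increases slightly. Lemma 3.1 then applies. If $h\ge2$ and $\gamma\ge1/2$, then $c_2\ge1$. If $h\ge2$ and $\gamma=0$, then $N=1+(h-1)w$. Both cases violate Lemma 2.1. Finally, the weights of Theorem 3.2 for $\tau=1$ are $s(7/3,\,2/3)$, with share $2/9$. ∎

For example, the share $1/4$ converges on convex quadratics for all $0<h<4$. Yet at $h=3$ it follows the cycle $0,\,1,\,-\tfrac14$ on the loss of Lemma 4.1.

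## 5 THE THRESHOLD FOR ARBITRARY WEIGHTS

In this section, the weights may have any signs and any shape. We first show that safety produces a random walk, and that this walk factorizes $N$. We then bound $h$ through the zeros of a symmetrized polynomial. Last, we show that for large $\tau$, safe weights with step $\tau+2$ would have to satisfy (5).

### 5.1 From Safety to a Multiplier

The following duality is known in related forms [11, 12]. We prove the version we need, using a squared distance to a polytope as in [13].

**LEMMA 5.1.** *For safe weights, there are $\lambda_m\ge0$, $m\in\mathbb Z\setminus\{0\}$, with $\sum_m\lambda_m\le1$ such that $M(w)=1-\sum_m\lambda_mw^m$ satisfies $\operatorname{Re}[M(w)\Phi(w)]\ge0$ for $|w|=1$, $w\ne1$.*

*Proof.* Let $q\ge3$ be odd, and let $\zeta_1,\dots,\zeta_{q-1}$ be the $q$-th roots of unity other than $1$. For $0<|m|<q/2$, put $G_{jm}=\operatorname{Re}[(1-\zeta_j^m)\Phi(\zeta_j)]$.

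Suppose a probability vector $\mu$ satisfies $\sum_j\mu_jG_{jm}\le0$ for all $m$. In $\mathbb C^{q-1}$, viewed as a real Euclidean space, define

$$g_t=\big(\sqrt{\mu_j}\,\zeta_j^{-t}\big)_j,\qquad y_t=\big(-\Phi(\zeta_j)\sqrt{\mu_j}\,\zeta_j^{-t}\big)_j .$$

These periodic sequences satisfy (2), and $\langle g_t,y_{t-m}-y_t\rangle=\sum_j\mu_jG_{jm}\le0$. So $y_t$ is the projection of $\theta^t=y_t+g_t$ onto $Y=\operatorname{conv}\{y_1,\dots,y_q\}$. The convex $1$-smooth loss $\frac12\operatorname{dist}(\cdot,Y)^2$ has gradient $g_t$ at $\theta^t$. Since $\|g_t\|=1$, this contradicts safety.

By the minimax theorem, there is therefore a probability vector $\lambda^{(q)}$ with $\sum_m\lambda_m^{(q)}G_{jm}>0$ for all $j$. Pass to a subsequence on which $\lambda^{(q)}_m\to\lambda_m$ for every $m$.

Let $\chi\ge0$ be a smooth function on the circle that vanishes near $1$. Let $b_k$ be the Fourier coefficients of $\chi\Phi$, which are absolutely summable. Uniformly for $|m|<q/2$,

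$$\frac1q\sum_j\chi(\zeta_j)\Phi(\zeta_j)\zeta_j^m=\sum_{k\equiv-m\ (\mathrm{mod}\ q)}b_k=b_{-m}+o(1).$$

Hence $\operatorname{Re}\big(b_0-\sum_m\lambda^{(q)}_mb_{-m}\big)\ge-o(1)$. Since $b_k\to0$, we may pass to the limit and get $\int\chi\operatorname{Re}[M\Phi]\ge0$. The claim follows because $\chi$ is arbitrary and $M\Phi$ is continuous away from $1$. ∎

### 5.2 Factorization of the Polynomial

We use the Wiener–Hopf factorization [14, Section XVIII.3] in the following form. Let $0<r<1$. A walk starts at $0$, jumps by $m$ with probability $r\lambda_m$, and is killed with the remaining probability. For $k\ge1$, let $\alpha_k$ be the probability that its first positive value is $k$. Let $\beta_k$ be the probability that its first negative value is $-k$. With $\alpha(w)=\sum_k\alpha_kw^k$ and $\beta(w)=\sum_k\beta_kw^k$, there is $\kappa>0$ such that

$$1-r\sum_m\lambda_mw^m=\kappa\,(1-\alpha(w))\,(1-\beta(1/w))\qquad(|w|=1).\tag{6}$$

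As $r\uparrow1$, the numbers $\alpha_k$ and $\beta_k$ increase to their values for the walk with $r=1$.

**LEMMA 5.2.** *For safe weights and $|w|<1$,*

$$N(w)=P(w)\,\frac{1-\beta(w)}{A(w)},\tag{7}$$

*where*

1. *$P(0)=1$, $\operatorname{Re}P\ge0$, and $P$ is analytic with real coefficients;*
2. *$A(w)=\sum_ka_kw^k$ with $1=a_0\ge a_1\ge\dots\ge0$;*
3. *$\beta(w)=\sum_{k\ge1}\beta_kw^k$ with $\beta_k\ge0$, $\sum_k\beta_k\le1$ and $k\beta_k\le a_0+\dots+a_{k-1}$.*

*Proof.* Take $M$ from Lemma 5.1, and take $\alpha,\beta$ with $r=1$. Define $A=(1-\alpha)/(1-w)$ and $P=\Phi(1-\alpha)/(1-\beta)$. Then (7) holds. Also $a_k=1-\alpha_1-\dots-\alpha_k$, which gives item 2.

Outside a finite subset of the circle, $\operatorname{Re}M>0$. There $|\operatorname{Arg}M|<\pi/2$, and $|\operatorname{Arg}\Phi|<\pi$ by Lemma 2.1. The sum of these two angles has a nonnegative cosine, so

$$|\operatorname{Arg}\Phi+\operatorname{Arg}M|\le\pi/2 .$$

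Take arguments in (6), form Poisson integrals, and let $r\uparrow1$. By bounded convergence, the Poisson integral of $\operatorname{Arg}M$ is $\operatorname{Arg}(1-\alpha)-\operatorname{Arg}(1-\beta)$. The bounded harmonic function $\operatorname{Arg}\Phi$ is the Poisson integral of its boundary values. Hence $|\arg P|\le\pi/2$ in the disc, which gives item 1.

It suffices to prove the last inequality of item 3 for $r<1$. Write $1/(1-\alpha)=\sum_iu_iw^i$. The $u_i$ are renewal probabilities, so they lie in $[0,1]$. Dividing (6) by $1-\alpha$ gives

$$\beta_k=\frac r\kappa\sum_{i\ge0}u_i\lambda_{-k-i}.$$

Put $v_k=(r/\kappa)\sum_{m\ge k}\lambda_{-m}$. Then $\beta_k\le v_k$, and

$$1\ge\sum_j\beta_j=\sum_iu_iv_{i+1}\ge v_k\sum_{i<k}u_i .$$

Finally, $A/(1-\alpha)=1/(1-w)$ implies $\big(\sum_{i<k}u_i\big)\big(\sum_{i<k}a_i\big)\ge k$. ∎

By the Herglotz theorem, there is a probability measure $\nu$ on $[-\pi,\pi]$ such that the coefficients of $P$ are $P_k=2\int\cos k\omega\,d\nu$ for $k\ge1$. For $0\le\rho<1$, equation (7) then gives

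$$D(\rho):=\frac{1-\rho}{1+\rho}N(\rho)=\Big(\int\frac{(1-\rho)^2}{|e^{i\omega}-\rho|^2}\,d\nu\Big)\cdot(1-\beta(\rho))\cdot\frac1{A(\rho)}\le1,\tag{8}$$

since each of the three factors is at most one.

### 5.3 An Explicit Bound

For safe weights, let $\psi(\omega)$ be the continuous argument of $N(e^{i\omega})$ with $\psi(0)=0$. Lemma 2.1 gives $\psi(\pi)=0$ and

$$\psi'(\omega)\le\frac n2,\qquad\psi(\omega)<\frac\pi2+\frac\omega2\quad(0<\omega\le\pi).\tag{9}$$

The first bound holds because $N$ is a product of $n$ factors $1-bw$ with $|b|<1$, and the argument of each has derivative below $1/2$. The second holds because $\operatorname{Arg}\Phi=\psi+(\pi-\omega)/2<\pi$.

For an integer $q\ge n$, put $S(w)=N(w)+w^{q+1}N(1/w)$. Then

$$|S(e^{i\omega})|=2|N(e^{i\omega})|\,\big|\cos\big(\tfrac{q+1}2\omega-\psi(\omega)\big)\big| .$$

On $[0,\pi]$, the angle inside the cosine increases strictly from $0$ to $(q+1)\pi/2$. So all $q+1$ zeros of $S$ lie on the circle. They are $-1$, if $q$ is even, and the pairs $e^{\pm i\omega_j}$ given by

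$$\tfrac{q+1}2\,\omega_j-\psi(\omega_j)=(j-\tfrac12)\pi,\qquad1\le j\le\lfloor(q+1)/2\rfloor.\tag{10}$$

By (9), $\omega_j\le\omega_j^*:=\min(2\pi j/q,\pi)$. Moving each $\omega_j$ to $\omega_j^*$ turns $S$ into $(1+w)^2(1-w^q)/(1-w)$. Since $S(1)=2h$, we obtain

$$\frac{S(\rho)}{2h}=\frac{(1+\rho)^2(1-\rho^q)}{4q(1-\rho)}\prod_j\frac{\rho+\dfrac{(1-\rho)^2}{4\sin^2(\omega_j/2)}}{\rho+\dfrac{(1-\rho)^2}{4\sin^2(\omega_j^*/2)}} .\tag{11}$$

Every factor of the product is at least one.

**THEOREM 5.3.** *For safe weights, every integer $q\ge n$ and every $0\le\rho<1$,*

$$h\le\frac{2q\,(1+\rho^{q+1-n})}{(1+\rho)(1-\rho^q)}\,D(\rho).\tag{12}$$

*Consequently, for $n=\tau+1\ge2$ and $\delta=\sqrt{(\ln n)/n}$,*

$$H(\tau)\le n\cdot\min\Big\{2,\ (1+\delta)\Big(1+\frac\delta2\Big)\frac{n+1}{n-1}\Big\}.$$

*Proof.* The maximum principle gives $|w^nN(1/w)|\le|N(w)|$ in the disc. Hence $S(\rho)\le(1+\rho^{q+1-n})N(\rho)$, and (11) yields (12).

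Now use (8). The choice $\rho=0$, $q=n$ gives $h\le2n$. For the other bound, take $\rho=e^{-\delta}$ and $q=n-1+\lceil n\delta\rceil$. Then $q\le n(1+\delta)$, $2/(1+\rho)\le1+\delta/2$, and $\rho^q\le\rho^{q+1-n}\le1/n$. ∎

### 5.4 The Exact Value for Large Staleness

**THEOREM 5.4.** *There is $\tau_0$ such that, for all $\tau\ge\tau_0$, no real weights with $h\ge\tau+2$ are safe. Hence $H(\tau)=\tau+2$ for $\tau\ge\tau_0$.*

*Proof.* Otherwise, after scaling, there are safe weights with $h=n+1$ for infinitely many $n$. All limits below are taken along this sequence or its subsequences. We will show that $c_k=2(1-k/n)+o(1)$ uniformly for $1\le k\le n$, which forces the cycle of Lemma 4.1.

*Step 1: the three factors in (8) tend to one.* Let $\ell\to\infty$ be any sequence with $\ell=o(n)$. Apply (12) with $\rho=e^{-1/\ell}$ and $q=n+\lceil\sqrt{n\ell}\,\rceil$. The fraction in (12) is $(1+o(1))n$, so $D(\rho)\to1$. Thus each factor in (8) tends to one.

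The second and third factors give

$$\sum_{1\le k\le\ell}(a_k+\beta_k)\to0.\tag{13}$$

The first factor gives $\nu\{|\omega|>\varepsilon/\ell\}\to0$ for every $\varepsilon>0$. Therefore

$$P_1\to2,\qquad\sup\{|P_k-P_{k'}|:\ k,k'\ge1,\ |k-k'|\le\ell\}\to0.\tag{14}$$

*Step 2: the coefficients have a continuous limit.* There is a constant $K$ with $A(e^{-K/n})\le3/2$ for all large $n$. Otherwise we could let $K\to\infty$ along a subsequence, with $K\le\sqrt n$, and contradict Step 1 with $\ell=n/K$.

Call the sum of the absolute coefficients of a series over a set of indices its *mass* on that set. The series $A$ has bounded mass on $[0,2n]$. So does $1/A=\sum_i(1-A)^i$, whose mass there is at most $2e^{2K}$. By Lemma 5.2, $a_k+\beta_k=O(1/k)$ for $1\le k\le2n$.

Consider an interval in $[0,2n]$ of length $\ell=o(n)$, where $\ell\to\infty$. The series $A-1+\beta$ has mass $o(1)$ on it, uniformly in its position. Indeed, indices up to $\sqrt{n\ell}$ contribute $o(1)$ by (13), and larger indices contribute $O(\ell/\sqrt{n\ell})$. By convolution,

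$$U:=\frac{1-\beta}A-1=-\frac{A-1+\beta}A$$

has the same property, and it has bounded mass on $[0,2n]$.

By (7), $c_k=P_k+\sum_{i=1}^kU_iP_{k-i}$, where $|P_k|\le2$. So the $c_k$ are bounded and $c_1\to2$. For $1\le k<k'\le\min(k+\ell,2n)$,

$$|c_{k'}-c_k|\le|P_{k'}-P_k|+\sum_{i=1}^{k-1}|U_i|\,|P_{k'-i}-P_{k-i}|+4\sum_{i=k}^{k'}|U_i| .$$

By (14), this tends to zero uniformly. Since $\ell=o(n)$ was arbitrary, the Arzelà–Ascoli argument gives a subsequence and a continuous function $c$ on $[0,2]$ with

$$\max_{1\le k\le2n}|c_k-c(k/n)|\to0 .$$

It satisfies $c(0)=2$, $c=0$ on $[1,2]$, and $\int_0^1c=1$.

*Step 3: the zeros reach their upper bounds.* Take $q=n$, fix $j\ge1$, and let $\xi_j\in[0,2\pi j]$ be a limit point of $n\omega_j$. Put $\rho=e^{-s/n}$ in (11), with $s>0$, and keep only the $j$-th factor. The left side stays bounded, so $\xi_j>0$. In the limit,

$$\frac12\int_0^1\big(c(u)+c(1-u)\big)e^{-su}\,du\ \ge\ \frac{1-e^{-s}}s\cdot\frac{1+s^2/\xi_j^2}{1+s^2/(2\pi j)^2}.$$

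Multiply by $s$ and let $s\to\infty$. The left side tends to $(c(0)+c(1))/2=1$, and the right side tends to $(2\pi j/\xi_j)^2$. Hence $n\omega_j\to2\pi j$. By (10), $\psi(\omega_j)\to\pi/2$.

*Step 4: the limit is a triangle.* Let $F(\xi)=\int_0^1c(u)e^{i\xi u}du$. Then $N(e^{i\xi/n})/n\to F(\xi)$ locally uniformly in $\mathbb C$. We claim that $\operatorname{Re}F$, as a function of real $\xi$, vanishes at $2\pi j$ together with its derivative.

For $\xi$ slightly below $2\pi j$, the bounds (9) and Step 3 give

$$\frac\pi2-\frac{2\pi j-\xi}2-o(1)\le\psi(\xi/n)\le\frac\pi2+o(1).$$

So $0\le\operatorname{Re}F(\xi)\le|F(\xi)|(2\pi j-\xi)/2$. This shows $\operatorname{Re}F(2\pi j)=0$, and it proves the whole claim if $F(2\pi j)=0$.

If $F(2\pi j)\ne0$, the functions $\xi\mapsto\psi(\xi/n)$ have uniformly bounded derivatives near $2\pi j$. On a fixed neighborhood they therefore lie in $[0,\pi/2+o(1)]$. So $\operatorname{Re}F\ge0$ on both sides of its zero, and the claim again follows.

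We have shown that, for every $j\ge1$,

$$\int_0^1c(u)\cos(2\pi ju)\,du=0,\qquad\int_0^1u\,c(u)\sin(2\pi ju)\,du=0 .$$

The first family gives $c(u)+c(1-u)=2$. The second gives $u\,c(u)=(1-u)\,c(1-u)$. Together they give $c(u)=2(1-u)$ on $[0,1]$.

*Step 5: the weights cycle.* For $1\le m\le n/2$, the average of $c_1,\dots,c_m$ is at least $3/2-o(1)$. For $n/2<m<n$, the average of $c_{m+1},\dots,c_n$ is at most $1/2+o(1)$. Both estimates are uniform in $m$. Since $c_1+\dots+c_n=n$, condition (5) holds for large $n$. Lemma 4.1 now contradicts safety. ∎

## 6 RELATED WORKS

Analyses of delayed gradient methods usually aim to recover the synchronous guarantee. The bounds in [3, 4] use steps of order $1/(L\tau)$, and recent work obtains constant steps that do not depend on the delays [16]. Mitliagkas et al. [5] observed that random staleness acts like momentum. Our question concerns a mixture that is chosen, for which the step can exceed the synchronous limit.

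The closest result is for quadratics. Recursion (1) is an explicit Adams-type method. Repnikov, Faleichik and Moysa [6] construct such $k$-step methods with a linear stability interval of length $2k$. Fejér's extremal polynomials [7] also solve linearized problems in delayed feedback control [8]. Theorems 4.2 and 5.4 give the global convex counterpart: the interval has length $k+1$, for $k\le3$ and for all large $k$. We know of no earlier determination of this threshold for $k\ge2$.

Multiplier tests for monotone feedback are classical [9], and Lessard, Recht and Packard [10] applied them to optimization. Their limits and their exactness are studied in [11, 12]. Goujaud, Taylor and Dieuleveut [13] use cycles to rule out acceleration of the heavy-ball method, and [17] derives rate ceilings for families with fixed finite memory. Lemmas 3.1 and 5.1 belong to this line of work. Fejér's inequality alone shows that the particular test in Lemma 3.1 cannot certify a step beyond $\tau+2$. Section 5 goes further by treating all weights and all multipliers at once.

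Time-varying steps raise a different question. The silver schedule accelerates gradient descent with occasional long steps [18], and its rate is sharp for predetermined schedules [19]. Our results concern the stability of constant weights. They make no claim of a faster worst-case rate than such schedules or momentum methods.

## 7 CONCLUSION

With exact gradients and constant weights, the stale part of an APDP batch can enlarge the range of safe steps on smooth convex losses from $2/L$ to exactly $3/L$. With staleness $\tau$, triangular weights are safe below $(\tau+2)/L$. We proved that no real weights do better for $\tau\le2$ or $\tau\ge\tau_0$.

The proof does not give a value of $\tau_0$. For $3\le\tau<\tau_0$, we have only the bounds of Theorems 3.2 and 5.3, and we conjecture that $H(\tau)=\tau+2$ there as well. Sampling noise and fluctuating stale shares are not covered.

## REFERENCES

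[1] G. Zhao, T. Zhou, and L. Gao. A proactive data-parallel framework for machine learning. In *BDCAT*, 2021.

[2] M. Li et al. Scaling distributed machine learning with the parameter server. In *OSDI*, 2014.

[3] Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. In *ALT*, 2020.

[4] S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *Journal of Machine Learning Research*, 21, 2020.

[5] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré. Asynchrony begets momentum, with an application to deep learning. In *Allerton*, 2016.

[6] V. Repnikov, B. Faleichik, and A. Moysa. Stabilized explicit Adams-type methods. *arXiv:2012.06767*, 2020.

[7] L. Fejér. Über trigonometrische Polynome. *Journal für die reine und angewandte Mathematik*, 146, 1916.

[8] D. Dmitrishin, A. Khamitova, and A. Stokolos. Fejér polynomials and chaos. In *Special Functions, Partial Differential Equations, and Harmonic Analysis*. Springer, 2014.

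[9] J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, 13, 1968.

[10] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

[11] J. Zhang, J. Carrasco, and W. P. Heath. Duality bounds for discrete-time Zames–Falb multipliers. *IEEE Transactions on Automatic Control*, 67, 2022.

[12] A. Kharitenko and C. W. Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. *IEEE Transactions on Automatic Control*, 2024.

[13] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

[14] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley, 1971.

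[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] Delay-independent constant stepsizes suffice for pure asynchronous SGD. *arXiv:2612.47628*.

[17] D. Pasechnyuk-Vilensky and M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. *arXiv:2611.13584*, 2026.

[18] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

[19] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. *arXiv:2611.30100*, 2026.
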